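\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\St}{\widetilde{\Sigma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{Information Maximization at Finite Noise:\\ Optimal Linear Encoders Perform PCA on a Perturbed Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uncertainty autoencoders learn an encoder by maximizing the mutual information between a datapoint and its noisy measurements. Grover and Ermon connected the optimal linear encoder to principal component analysis (PCA) for finite datasets in the limit of infinite noise. We prove an exact connection at every noise level and for every distribution with finite covariance: each optimal encoder is a PCA encoder of a matrix that lies within a controlled factor of the data covariance. We give dimension-free bounds on this factor under boundedness, moment, or Poincar\'e assumptions. For log-concave data at signal-to-noise ratio $s$, the factor is at most $1+Cs^2/(1+2s)$ with $C$ universal, and no $C<1$ works at any $s$. For a finite dataset with an eigengap, the optimal subspace approaches the principal subspace at the sharp rate $\sigma^{-4}$ in the noise level $\sigma$, and we compute the leading correction.
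\end{abstract}

\section{INTRODUCTION}

A compressed representation is useful to the extent that the data can be recovered from it. The InfoMax principle turns this into an objective by asking for the encoder whose noisy output shares the most information with its input~\cite{linsker}. For Gaussian data, the best linear encoder is given by PCA. For other data, the best decoder is nonlinear and the objective has no closed form. The optimal directions are then described only through fixed-point conditions~\cite{payaro,perez,carson}.

Grover and Ermon~\cite[Theorem 2]{uae} studied this problem for their uncertainty autoencoders. Their theorem states that, for a finite dataset and a norm-bounded linear encoder with an optimal decoder, the optimal measurement matrix tends to the top principal components as the noise level $\sigma$ tends to infinity. They point out that the measurements carry little information in this limit. The theorem gives no conclusion at any finite $\sigma$, and it does not say whether the required noise grows with the dimension.

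In this work, we remove the limit. We show that every optimal encoder, at every noise level, is \emph{exactly} a PCA encoder of a matrix $\St$ with
\[
\kappa^{-3}\Sigma\preceq\St\preceq\Sigma .
\]
Here $\Sigma$ is the data covariance, and $\kappa\geq1$ measures the advantage of nonlinear over linear decoding (Theorem~\ref{thm:main}). The statement needs no eigengap, no uniqueness of the optimum, and no moments beyond the second.

Next, we bound $\kappa$ (Theorem~\ref{thm:kappa}). In the setting of~\cite{uae}, $\kappa-1$ is at most a constant times the \emph{square} of the signal-to-noise ratio once that ratio is small. Both the constant and the threshold depend only on sixth moments of one-dimensional projections. For log-concave data, we determine the worst-case distortion of the covariance at every noise level, up to a universal constant (Theorem~\ref{thm:lc}).

Finally, we compute the leading deviation from PCA and show how ties among eigenvalues are broken (Theorem~\ref{thm:skew}). Our results also clarify the role of the constraint in~\cite{uae}. With orthonormal rows, all $m$ principal directions are recovered. With only a Frobenius bound and a simple top eigenvalue, the optimal encoder has rank exactly one beyond a finite noise level.

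\section{PRELIMINARIES}

We write $\preceq$ for the positive semidefinite order, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random scalar or vector. The datapoint $X\in\R^n$ is centered, with covariance $\Sigma\succ0$ and eigenvalues $\lambda_1\geq\dots\geq\lambda_n$. Data with singular covariance are viewed as elements of their linear span.

\paragraph{Measurements.} For $W\in\R^{m\times n}$ with $m\leq n$, we observe $Y=WX+\sigma Z$. Throughout, $Z$ denotes an independent standard Gaussian vector. We maximize $I(X;Y)$, which up to an additive constant is the objective of~\cite{uae} under an optimal decoder. The encoder ranges over a nonempty compact set $\cW$ that is closed under $W\mapsto WO$ for all orthogonal $O$. The main cases are
\[
\cW_{\rm orth}=\{W: WW^T=I_m\},\qquad \cW_F=\{W:\|W\|_F\leq k\},\quad k>0.
\]
We set $t=\max_{W\in\cW}\|W\|^2/\sigma^2$, which equals $1/\sigma^2$ and $k^2/\sigma^2$ respectively. The \emph{signal-to-noise ratio} is $s=\lambda_1t$.

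\paragraph{Information and decoding error.} Since $W^TY$ is a sufficient statistic, the channel depends only on $A=W^TW/\sigma^2$. We call $A$ \emph{feasible} if it arises from some $W\in\cW$. For any $A\succeq0$, let
\[
\MI(A)=I(X;A^{1/2}X+Z),\qquad M(A)=\E\Cov(X\mid A^{1/2}X+Z).
\]
For inputs with finite second moments, the map $H\mapsto I(X;HX+Z)$ has gradient $HM(H^TH)$~\cite{palomar}. Stacking $A^{1/2}$ and $\sqrt r B^{1/2}$ into $H$ gives, for $A,B\succeq0$,
\begin{equation}\label{eq:immse}
\MI(A+B)-\MI(A)=\frac12\int_0^1\tr\big(B\,M(A+rB)\big)\,dr .
\end{equation}

\paragraph{PCA encoders.} Let $S\succ0$ have eigenvalues $\mu_1\geq\dots\geq\mu_n$. We say that $W$ is \emph{aligned} with $S$ if, for some corresponding orthonormal eigenvectors $u_1,\dots,u_n$,
\begin{equation}\label{eq:aligned}
W^TW/\sigma^2=\sum_{i=1}^m a_iu_iu_i^T,\qquad a_1\geq\dots\geq a_m\geq0 .
\end{equation}
A \emph{PCA encoder of $S$} is an aligned encoder with the following weights. For $\cW_{\rm orth}$, all $a_i=t$. For $\cW_F$, the weights follow the water-filling rule $a_i=(\nu-1/\mu_i)_+$, with $\nu$ chosen so that $\sum_{i\leq m}a_i=t$. These encoders maximize $\frac12\log\det(I+SA)$, the information for data distributed as $\mathcal N(0,S)$~\cite{linsker,carson}.

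\section{EFFECTIVE COVARIANCE}

Gaussian data with covariance $S$ have decoding error $(S^{-1}+A)^{-1}$. For general data, we define the \emph{effective covariance} $\Sigma_A$ by
\begin{equation}\label{eq:eff}
M(A)=(\Sigma_A^{-1}+A)^{-1}.
\end{equation}
Its inverse was studied by Reeves, Pfister and Dytso~\cite{reeves}. The following properties are known, and we include a short proof for completeness.

\begin{lemma}\label{lem:mono}
The matrix $\Sigma_A$ is well defined and continuous in $A\succeq0$. If $0\preceq B\preceq A$, then $0\prec\Sigma_A\preceq\Sigma_B\preceq\Sigma_0=\Sigma$.
\end{lemma}

Let $\kappa$ be the smallest number such that $\Sigma\preceq\kappa\Sigma_A$ for all feasible $A$. It is finite because $\Sigma_A\succeq\Sigma_{tI}$, and it equals $1$ for Gaussian data. By Lemma~\ref{lem:mono},
\begin{equation}\label{eq:sandwich}
\kappa^{-1}\Sigma\preceq\Sigma_B\preceq\Sigma\qquad\text{whenever $0\preceq B\preceq A$ for some feasible $A$.}
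\end{equation}

\section{THEORETICAL ANALYSIS}

We first describe the optimal encoders in terms of $\kappa$, and then turn to explicit bounds and their sharpness. Appendix~\ref{app:proofs} contains the proofs.

\subsection{Optimal encodings at finite noise}

\begin{theorem}\label{thm:main}
Let $\sigma>0$, and let $W^\ast$ be any maximizer of the mutual information over $\cW$. Then $W^\ast$ is aligned with a matrix $\St$ that satisfies
\[
\kappa^{-3}\,\Sigma\preceq\St\preceq\Sigma .
\]
For $\cW_{\rm orth}$ and $\cW_F$, the matrix $\St$ can be chosen so that $W^\ast$ is a PCA encoder of $\St$.
\end{theorem}

Thus the whole effect of non-Gaussianity on the optimal encoder can be absorbed into a relative perturbation of the covariance. Standard perturbation theory for PCA then applies. When $\lambda_j>\lambda_{j+1}$, let $P_j$ be the projector onto the top $j$ eigenvectors of $\Sigma$.

\begin{corollary}\label{cor:main}
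Let $W^\ast$ be as in Theorem~\ref{thm:main}, with directions $u_i$ as in Eq.~\eqref{eq:aligned} for $S=\St$.
\begin{enumerate}
\item[(i)] If $j\leq m$ and $\lambda_j>\lambda_{j+1}$, then
$\big\|\sum_{i\leq j}u_iu_i^T-P_j\big\|\leq(1-\kappa^{-3})\lambda_1/(\lambda_j-\lambda_{j+1})$.
\item[(ii)] For $\cW_F$ with $m\geq2$, the rank of $W^\ast$ is one if $t\leq1/\lambda_2-\kappa^3/\lambda_1$. It is at least two if $t>\kappa^3/\lambda_2-1/\lambda_1$.
\item[(iii)] For $\cW_{\rm orth}$ and $\cW_F$, a PCA encoder of $\Sigma$ attains at least a fraction $1/\kappa$ of the maximal information.
\end{enumerate}
\end{corollary}

\subsection{Dimension-free bounds}

Let $\bar s=\max_{W\in\cW}\tr(W\Sigma W^T)/\sigma^2$. For $\cW_F$ we have $\bar s=s$, and for $\cW_{\rm orth}$ we have $\bar s=(\lambda_1+\dots+\lambda_m)/\sigma^2$.

\begin{theorem}\label{thm:kappa}
The following hold for all $m$ and $n$.
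\begin{enumerate}
\item[(a)] With no further assumption, $\kappa\to1$ as $\sigma\to\infty$.
\item[(b)] If $|X|\leq R$ almost surely, then $\kappa\leq1+2(e^{R^2t}-1)^2$.
\item[(c)] If $\|v^TX\|_6\leq L\|v^TX\|_2$ for all $v$, and $L^4\bar s\leq1/2$, then $\kappa\leq1+12L^6\bar s^2$.
\item[(d)] If $\Var f(X)\leq K\,\E[\nabla f(X)^T\Sigma\,\nabla f(X)]$ for all smooth Lipschitz $f$, then
\[
\kappa\leq1+\frac{2K(K-1)s^2}{1+2Ks}\leq 1+(K-1)s .
\]
\end{enumerate}
\end{theorem}

Part (a) and Corollary~\ref{cor:main}(i) recover the infinite-noise limit. Parts (b) and (c) cover every finite dataset. Under the Frobenius constraint of~\cite{uae}, part (c) only requires $\sigma\geq\sqrt2L^2k\sqrt{\lambda_1}$. The noise is therefore compared with the spread of the data along one direction, which can be smaller than the radius of the dataset by a factor of $\sqrt n$ or more.

If $\lambda_1>\lambda_2$, the rank-one condition in Corollary~\ref{cor:main}(ii) holds for all large $\sigma$. For $m\geq2$, the conclusion in~\cite[Theorem 2]{uae} that all $m$ eigenvectors appear thus requires a constraint such as orthonormal rows.

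\subsection{The sharp distortion for log-concave data}

A random vector is log-concave if it has a density $e^{-V}$ with $V:\R^n\to(-\infty,\infty]$ convex. Examples include uniform distributions on convex bodies and linear mixtures of independent Laplace sources. The recent proofs of the Kannan--Lov\'asz--Simonovits (KLS) conjecture~\cite{bkl,song,bala} show that all such vectors satisfy the hypothesis of Theorem~\ref{thm:kappa}(d) with one universal $K$. We use this fact only in part (i) below.

\begin{theorem}\label{thm:lc}
Consider the condition
\begin{equation}\label{eq:lc}
\Big(1+\frac{Cs^2}{1+2s}\Big)^{-1}\Sigma\preceq\St\preceq\Sigma .
\end{equation}
\begin{enumerate}
\item[(i)] There is a universal constant $C$ with the following property. For all log-concave $X$ and all $m$, $n$ and $\sigma$, every maximizer over $\cW_{\rm orth}$ or $\cW_F$ is a PCA encoder of some $\St$ satisfying Eq.~\eqref{eq:lc}.
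\item[(ii)] For every $s>0$ and $0\leq C<1$, there is a log-concave instance with signal-to-noise ratio $s$ in which no maximizer over $\cW_{\rm orth}$ is a PCA encoder of such a matrix.
\end{enumerate}
\end{theorem}

The worst-case distortion is therefore $1+\Theta(s^2)$ at high noise and $\Theta(s)$ at low noise. The low-noise bound needs an additional argument, since Theorems~\ref{thm:main} and~\ref{thm:kappa} alone give $O(s^3)$.

\subsection{The leading correction to PCA}

Let $X'$ be an independent copy of $X$. For an orthogonal projector $P$, define
\[
T(P)=\E\big[(X^TPX')^2\,XX'^T\big].
\]
For a finite dataset, this is an average over pairs of datapoints. The scalar $\tr(PT(P))=\E(X^TPX')^3$ is the squared norm of the third-moment tensor of $PX$.

\begin{theorem}\label{thm:skew}
Fix a bounded $X$. For each $\sigma$, let $P^\ast$ project onto the row space of a maximizer over $\cW_{\rm orth}$. As $\sigma\to\infty$:
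\begin{enumerate}
\item[(i)] If $\lambda_m>\lambda_{m+1}$, then $P^\ast$ is within $O(\sigma^{-6})$ of the projector onto the top $m$ eigenvectors of $\Sigma-T(P_m)/(2\sigma^4)$.
\item[(ii)] In general, every limit point of $P^\ast$ projects onto a top-$m$ eigenspace of $\Sigma$, and it minimizes $\E(X^TPX')^3$ among all such projectors $P$.
\end{enumerate}
\end{theorem}

As an illustration, take $m=1$ and the dataset $\{(-4,4),(-2,-5),(6,1)\}$. Then $\Sigma=\diag(56/3,14)$ and $T(P_1)=bb^T$ with $b=(48,80/3)^T$. The angle between the optimal encoder and the first principal component is
\[
\frac{b_1b_2}{2(\lambda_1-\lambda_2)}\sigma^{-4}+O(\sigma^{-6})=\frac{960}{7}\sigma^{-4}+O(\sigma^{-6}).
\]
For $m=k=1$, the two constraints have the same maximizers. Hence the rate $\sigma^{-4}$ given by Corollary~\ref{cor:main} and Theorem~\ref{thm:kappa} is sharp for both, already on three points.

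\section{RELATED WORK}

\textbf{InfoMax and PCA.} The Gaussian case goes back to Linsker~\cite{linsker}. The optimality of PCA at high noise was observed by Chang, Weiss and Freeman~\cite{chang}, and it was formulated as a limit theorem in~\cite{uae}. Such limits can also be read from the first-order expansion of the information~\cite{palomar,carson}. That expansion is the source of the known limiting preference for a single direction under a power constraint~\cite{perez}.

\textbf{Precoder and measurement design.} The closest finite-noise results are the optimality conditions in~\cite{payaro,perez,carson}. Carson et al.~\cite[Theorem 4.2]{carson} show that an optimal encoder diagonalizes its own error matrix and follows a generalized water-filling rule, with a permutation of the eigenvectors left undetermined. The stationarity conditions in our proof of Theorem~\ref{thm:main} are these known ones. We add an exchange argument that uses global optimality to control the permutation, and bounds that relate the result to $\Sigma$. We are not aware of an earlier dimension-free comparison between the optimal encoder and PCA at finite noise.

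\textbf{Estimation in Gaussian noise.} Lemma~\ref{lem:mono} is a form of the single-crossing property~\cite{guo,bustin,reeves}. Known variance contraction under a Poincar\'e inequality~\cite{ccsw,ko,lizadik} yields the weaker bound $1+(K-1)s$ in Theorem~\ref{thm:kappa}(d), which has the wrong order at high noise. Our proof uses the dual form of a Stein kernel estimate of Courtade, Fathi and Pananjady~\cite{cfp}. Parts (b) and (c) use the filtering process known as stochastic localization~\cite{fkk,eldan}. The role of squared third moments in expansions of entropy and information is classical~\cite{jones,guo}. Theorem~\ref{thm:skew} derives its consequence for the optimal encoder.

\section{CONCLUSION}

We showed that information-maximizing linear encoders perform PCA on a perturbed covariance at every noise level. The size of the perturbation has the sharp order at high noise for finite datasets, and at all noise levels for log-concave data. The matrix $\St$ depends on the optimizer, so the result describes the optimal encoder without computing it. For general distributions, we do not know the best exponent of $\kappa$ in Theorem~\ref{thm:main}.

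\appendix
\section{Proofs of Theoretical Results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:mono}}

\begin{proof}
Every posterior has a positive density with respect to the law of $X$, which is not supported on a hyperplane. Hence $M(A)\succ0$.

Let $D=A-B\succeq0$. The channel $A$ is equivalent to observing the output $Y$ of the channel $B$ together with $D^{1/2}X+Z$, where $Z$ is fresh noise. The residual $e=X-\E[X\mid Y]$ has covariance $M(B)$, and the decoder can form $D^{1/2}e+Z$. Estimating $e$ linearly from this vector leaves the error matrix $(M(B)^{-1}+D)^{-1}$. The conditional mean does at least as well, so
\[
M(A)^{-1}-A\succeq M(B)^{-1}-B .
\]
Comparing with the zero channel shows that both sides dominate $\Sigma^{-1}$. This proves that $\Sigma_A$ is well defined and monotone.

For continuity, let $f$ be bounded and set $p_f(y)=\E[f(X)\varphi(y-A^{1/2}X)]$, where $\varphi$ is the standard Gaussian density. The map $A\mapsto p_f$ is continuous into $L^1$. The function $(x,z)\mapsto x^2/z$ is Lipschitz on the cone $|x|\leq z\sup|f|$. Hence $\|\E[f(X)\mid A^{1/2}X+Z]\|_2^2=\int p_f^2/p_1$ is continuous in $A$. Conditional expectation is an $L^2$ contraction, so this extends to $f(x)=v^Tx$ by an approximation that is uniform in $A$. Thus $M(A)$ and $\Sigma_A$ are continuous.
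\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Write $H=W^\ast/\sigma$ and $A=H^TH$.

\emph{Outline.} Stationarity shows that $A$ and $\Sigma_A$ share an eigenbasis. Swapping two basis vectors shows that their eigenvalues are nearly in the same order. We then lower some eigenvalues of $\Sigma_A$ to make the orders agree.

\textbf{Common eigenbasis.} For skew-symmetric $\Omega$, the encoder $W^\ast e^{r\Omega}$ lies in $\cW$. Differentiating its information at $r=0$ gives $\tr(M(A)A\Omega)=0$. Hence $M(A)A$ is symmetric, so $A$ commutes with $M(A)$ and with $\Sigma_A$. Choose an orthonormal basis with
\[
Au_i=a_iu_i,\qquad\Sigma_Au_i=\ell_iu_i,\qquad a_1\geq\dots\geq a_n,
\]
breaking ties among the $a_i$ by decreasing $\ell_i$. Note that $a_i=0$ for $i>m$.

\textbf{Exchange.} We claim that
\begin{equation}\label{eq:exchange}
\ell_j\leq\kappa^2\ell_i\qquad\text{for all } i<j .
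\end{equation}
This is clear if $a_i=a_j$. Otherwise, let
\[
d=a_i-a_j>0,\qquad A_0=A-du_iu_i^T\succeq0,\qquad A'=A_0+du_ju_j^T .
\]
The matrix $A'$ is feasible, because it is obtained from $A$ by swapping $u_i$ and $u_j$. By Eq.~\eqref{eq:sandwich}, every $B$ on the segments from $A_0$ to $A$ and from $A_0$ to $A'$ satisfies $\kappa^{-1}\Sigma_A\preceq\Sigma_B\preceq\kappa\Sigma_A$. Therefore
\[
(\kappa\Sigma_A^{-1}+B)^{-1}\preceq M(B)\preceq(\kappa^{-1}\Sigma_A^{-1}+B)^{-1}.
\]
Both bounds are diagonal in our basis. Eq.~\eqref{eq:immse} and the optimality of $A$ now give
\[
\int_0^d\frac{dr}{\kappa/\ell_j+a_j+r}\leq2\big(\MI(A')-\MI(A_0)\big)\leq2\big(\MI(A)-\MI(A_0)\big)\leq\int_0^d\frac{dr}{1/(\kappa\ell_i)+a_j+r}.
\]
This forces $\kappa/\ell_j\geq1/(\kappa\ell_i)$, which is Eq.~\eqref{eq:exchange}.

\textbf{Construction.} Set $\mu_j=\min_{i\leq j}\ell_i$ and $\St=\sum_j\mu_ju_ju_j^T$. The $\mu_j$ are nonincreasing, so $W^\ast$ is aligned with $\St$. By Eq.~\eqref{eq:exchange}, $\kappa^{-2}\ell_j\leq\mu_j\leq\ell_j$. Hence
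\[
\kappa^{-3}\Sigma\preceq\kappa^{-2}\Sigma_A\preceq\St\preceq\Sigma_A\preceq\Sigma .
\]

\textbf{Weights.} For $\cW_{\rm orth}$, the weights equal $t$ automatically. For $\cW_F$, Eq.~\eqref{eq:immse} and $M\succ0$ show that the whole budget is used, so $\sum_ia_i=t$. If $a_i>0$ and $j\leq m$, we may move a small weight from $u_i$ to $u_j$. By Eq.~\eqref{eq:immse} and continuity, optimality requires $u_j^TM(A)u_j\leq u_i^TM(A)u_i$. Hence there is a number $\nu$ with
\begin{equation}\label{eq:kkt}
a_i+1/\ell_i=\nu\quad\text{if }a_i>0,\qquad\qquad 1/\ell_j\geq\nu\quad\text{if }a_j=0\text{ and }j\leq m .
\end{equation}
On indices with $a_i>0$, the $\ell_i$ are therefore already nonincreasing, so $\mu_i=\ell_i$. On the remaining indices $j\leq m$, we have $1/\mu_j\geq1/\ell_j\geq\nu$. Thus $a_i=(\nu-1/\mu_i)_+$ for all $i\leq m$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

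\begin{proof}
(i) Let $\eta=(1-\kappa^{-3})\lambda_1$ and $g=\lambda_j-\lambda_{j+1}$. The claim is trivial if $\eta\geq g$. Otherwise, we use $\|\St+\frac\eta2I-\Sigma\|\leq\eta/2$. Weyl's inequality and the Davis--Kahan $\sin\Theta$ theorem~\cite{dk} bound the distance between the projectors by $(\eta/2)/(g-\eta/2)\leq\eta/g$.

(ii) We have $\kappa^{-3}\lambda_i\leq\mu_i\leq\lambda_i$. If $a_2>0$, then $t>a_1-a_2=1/\mu_2-1/\mu_1\geq1/\lambda_2-\kappa^3/\lambda_1$. If $a_2=0$, then $t=\nu-1/\mu_1\leq1/\mu_2-1/\mu_1\leq\kappa^3/\lambda_2-1/\lambda_1$.

(iii) Let $\mathcal G(A)=\frac12\log\det(I+\Sigma A)$. For feasible $A$, Eqs.~(\ref{eq:immse}, \ref{eq:sandwich}) give $\mathcal G(A/\kappa)\leq\MI(A)\leq\mathcal G(A)$. Concavity gives $\mathcal G(A/\kappa)\geq\mathcal G(A)/\kappa$. A PCA encoder of $\Sigma$ maximizes $\mathcal G$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kappa}}

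\begin{proof}
Part (a) follows from Lemma~\ref{lem:mono}, since $\Sigma_A\succeq\Sigma_{tI}\to\Sigma$ as $t\to0$.

\textbf{An evolution equation.} For (b) and (c), fix a feasible $A$ and put $U=A^{1/2}X$. Observe the process $rU+\mathsf B_r$, where $\mathsf B$ is an independent Brownian motion. A subscript $r$ denotes conditioning on the observations up to time $r$, which are equivalent to the channel $rA$. The filtering equation~\cite{fkk} states that, for $f=f(X)$ with $\E[f^2(1+|U|^2)]<\infty$,
\begin{equation}\label{eq:filter}
d\,\E_rf=\Cov_r(f,U)\cdot d\widetilde{\mathsf B}_r,
\end{equation}
where $\widetilde{\mathsf B}$ is a Brownian motion in the observation filtration. We apply it to polynomials of degree at most two, for which sixth moments suffice.

Let $\Gamma_r=\Cov_r(X)$ and $M_r=\E\Gamma_r=M(rA)$. It\^o's isometry gives $M_r'=-\E[\Gamma_rA\Gamma_r]$. Hence, for almost every $r$,
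\begin{equation}\label{eq:ode}
\frac{d}{dr}\Sigma_{rA}^{-1}=M_r^{-1}\Phi_rM_r^{-1},\qquad\Phi_r=\E[(\Gamma_r-M_r)A(\Gamma_r-M_r)].
\end{equation}
Suppose that $M_r\succeq\alpha_r\Sigma$ and $\Phi_r\preceq\beta_r\Sigma$. Conjugated by $\Sigma^{1/2}$, this derivative is at most $\beta_r(\Sigma^{1/2}M_r^{-1}\Sigma^{1/2})^2\preceq\beta_r\alpha_r^{-2}I$. If $\alpha_r$ and $\beta_r$ do not depend on $A$, we obtain
\begin{equation}\label{eq:ab}
\kappa\leq1+\int_0^1\beta_r\alpha_r^{-2}\,dr .
\end{equation}
To find them, take $F=v^TX$ with $\E F^2=1$. Then $v^T\Phi_rv$ is the total variance of the vector $\Cov_r(F,U)=\E_r[FU]-\E_rF\,\E_rU$. It follows that
\begin{equation}\label{eq:two}
(v^T\Phi_rv)^{1/2}\leq\big\|\E_r[FU]-\E[FU]\big\|_2+\big\|\E_rF\,\E_rU\big\|_2 .
\end{equation}

\textbf{Part (b).} Let $x=R^2t$, so that $|U|^2\leq x$. By Eq.~\eqref{eq:filter} and Cauchy--Schwarz,
\[
\frac d{dr}\E\Var_rf=-\E|\Cov_r(f,U)|^2\geq-x\,\E\Var_rf .
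\]
Thus we may take $\alpha_r=e^{-xr}$, and moreover $\Var(\E_rf)\leq(1-e^{-xr})\Var f$. Applying this to $F$ and to the coordinates of $FU$ bounds the square of each term in Eq.~\eqref{eq:two} by $x(1-e^{-xr})$. With $\beta_r=4x(1-e^{-xr})$, the integral in Eq.~\eqref{eq:ab} equals $2(e^x-1)^2$.

\textbf{Part (c).} Minkowski's inequality gives $\|U\|_6^2\leq\sum_i\|U_i\|_6^2\leq L^2\bar s$. For scalar or vector $f$, the squared Frobenius norm of $\Cov_r(f,U)$ is at most $\E_r|f|^2\,\E_r|U|^2$. H\"older's and Jensen's inequalities then give
\[
\|\Cov_r(f,U)\|_2^2\leq L^2\bar s\,\|f\|_3^2,\qquad\|\Cov_r(F,U)\|_3^2\leq L^4\bar s .
\]
The first bound and It\^o's isometry give $\|\E_rf-\E f\|_2^2\leq rL^2\bar s\|f\|_3^2$. For $f=F$ this is at most $L^4\bar s\leq1/2$, so we may take $\alpha_r=1/2$. For $f=FU$ it is at most $rL^6\bar s^2$.

Next, we use the standard inequality $\|\int_0^rc_\tau\cdot d\widetilde{\mathsf B}_\tau\|_p^2\leq(p-1)\int_0^r\|c_\tau\|_p^2\,d\tau$ for $p\geq2$, which follows from It\^o's formula. With $p=3$ it gives $\|\E_rF\|_3^2\leq2rL^4\bar s$. Hence
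\[
\|\E_rF\,\E_rU\|_2^2\leq\|\E_rF\|_3^2\,\|U\|_6^2\leq2rL^6\bar s^2 .
\]
Since $(1+\sqrt2)^2<6$, we may take $\beta_r=6rL^6\bar s^2$. Eq.~\eqref{eq:ab} gives the claim.

\textbf{Part (d).} Linear test functions show that $K\geq1$, which gives the second inequality. For the first, replace $X$ by $\Sigma^{-1/2}X$. This turns $A$ into $\Sigma^{1/2}A\Sigma^{1/2}\preceq sI$ and $\Sigma_A$ into $\Sigma^{-1/2}\Sigma_A\Sigma^{-1/2}$. By Lemma~\ref{lem:mono}, it suffices to assume $\Sigma=I$ and prove
\begin{equation}\label{eq:goal}
M(sI)\succeq\Big(1+s+\frac{2K(K-1)s^2}{1+2Ks}\Big)^{-1}I .
\end{equation}

Fix a unit vector $v$ and a bounded measurable decoder $\psi$, with risk $\rho=\E(v^TX-\psi(\sqrt sX+Z))^2$. Bounded decoders are dense in $L^2$, so the infimum of $\rho$ is $v^TM(sI)v$. The function $g(x)=\E\psi(\sqrt sx+Z)$ is smooth with bounded derivatives, and
\[
\nabla g(x)=\sqrt s\,\E[Z\psi(\sqrt sx+Z)],\qquad\nabla^2g(x)=s\,\E[(ZZ^T-I)\psi(\sqrt sx+Z)].
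\]
Bessel's inequality for the orthonormal family $Z_i$, $(Z_i^2-1)/\sqrt2$, $Z_iZ_j$ $(i<j)$ yields
\[
\Var\psi(\sqrt sx+Z)\geq\frac{|\nabla g(x)|^2}{s}+\frac{\|\nabla^2g(x)\|_F^2}{2s^2}.
\]
Put $e=v^TX-g(X)$, $b=\E\nabla g(X)$, $h(x)=g(x)-b^Tx$ and $J^2=\E|\nabla h(X)|^2$. Since $\E\nabla h(X)=0$, the Poincar\'e inequality for each $\partial_ih$ gives $\E\|\nabla^2g(X)\|_F^2\geq J^2/K$. Consequently,
\begin{equation}\label{eq:risk}
\rho\geq\|e\|_2^2+\frac{|b|^2}s+\frac{1+2Ks}{2Ks^2}J^2 .
\end{equation}

Let $w=\E[Xh(X)]$. For real $c$, isotropy and the Poincar\'e inequality give
\[
(1+c)^2|w|^2\leq\Var\big(h(X)+cw^TX\big)\leq K(J^2+c^2|w|^2).
\]
Taking $c=1/(K-1)$, or $c\to\infty$ if $K=1$, shows that $|w|^2\leq(K-1)J^2$; compare~\cite{cfp}. Finally, $v=\E[Xe]+b+w$ and $|\E[Xe]|\leq\|e\|_2$. By Cauchy--Schwarz and Eq.~\eqref{eq:risk},
\[
1\leq\big(\|e\|_2+|b|+\sqrt{K-1}\,J\big)^2\leq\rho\,\Big(1+s+\frac{2K(K-1)s^2}{1+2Ks}\Big).
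\]
This proves Eq.~\eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lc}}

\begin{proof}[Proof of (i)]
Let $K$ be the universal constant from the KLS theorem. For $s\leq1$, Theorem~\ref{thm:kappa}(d) gives $\kappa^3\leq1+Cs^2/(1+2s)$, and Theorem~\ref{thm:main} applies. For $s\geq1$, we have $s^2/(1+2s)\geq(1+s)/6$. It therefore suffices to achieve distortion $O(1+s)$.

\emph{Outline.} We rotate the weakest measured direction by a random angle towards an unmeasured direction. Conditioning on the other measurements reduces the comparison to scalar log-concave channels.

Keep the notation of Appendix~\ref{app:main}. Let $P$ project onto the range of $A$, let $p$ be its rank, and put $Q=I-P$. Under both constraints, $\ell_1\geq\dots\geq\ell_p$. If $Q=0$, then $\St=\Sigma_A$ works. Otherwise, write $u=u_p$, $a=a_p$ and $\ell=\ell_p$. Choose a unit vector $v$ in the range of $Q$ with $v^T\Sigma v=\beta:=\|Q\Sigma Q\|$. We will show that
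\begin{equation}\label{eq:beta}
\beta\leq D\ell,\qquad D:=80\pi e\,(1+K)(\kappa+s).
\end{equation}

\textbf{Scalar channels.} Let $\xi$ be a scalar log-concave variable with variance $V$. Then
\begin{equation}\label{eq:scalar}
\begin{gathered}
\frac{\min(V,1)}{1+K}\leq\frac{V}{1+KV}\leq\E\Var(\xi\mid\xi+Z)\leq\min(V,1),\\
\log\Big(1+\frac V{2\pi e}\Big)\leq2I(\xi;\xi+Z)\leq\log(1+V).
\end{gathered}
\end{equation}
The upper bounds hold for every input. The lower bound on the error is Theorem~\ref{thm:kappa}(d) in dimension one. For the information, the density of $\xi$ is at most $V^{-1/2}$~\cite[Lemma 5.5]{lv}. Its entropy is thus at least $\frac12\log V$, and the entropy power inequality gives the lower bound.

\textbf{Random rotation.} Let $Y'$ be the output of the channel $A_0=A-auu^T$. For $w=u\cos\phi+v\sin\phi$, the matrix $A_0+aww^T$ is a rotation of $A$ and is feasible. Given $Y'$, the variable $\sqrt a\,w^TX$ is log-concave by Pr\'ekopa's theorem. Denote its conditional variance by $V_w$. The chain rule, Eq.~\eqref{eq:scalar} and the optimality of $A$ give
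\[
\E\log\Big(1+\frac{V_w}{2\pi e}\Big)\leq\E\log(1+V_u).
\]
For fixed $Y'$, diagonalizing the $2\times2$ conditional covariance shows that $V_w\geq\max(V_u,V_v)\cos^2(\phi-\phi_0)$ for some $\phi_0$. For $z\geq0$,
\[
\frac1{2\pi}\int_0^{2\pi}\log(1+z\cos^2\phi)\,d\phi=2\log\frac{1+\sqrt{1+z}}2\geq\log(1+z/4).
\]
Averaging over $\phi$, with $c=1/(8\pi e)$, we obtain
\[
\E\log\frac{1+c\max(V_u,V_v)}{1+V_u}\leq0 .
\]
The logarithm is pointwise at least $\frac c2\min(V_v,1)-5\min(V_u,1)$. For $V_u\leq1$, this follows from $z/2\leq\log(1+z)\leq z$ on $[0,1]$. For $V_u>1$, the logarithm is at least $\log c>c/2-5$. Hence
\begin{equation}\label{eq:trunc}
\E\min(V_v,1)\leq80\pi e\;\E\min(V_u,1).
\end{equation}
We now apply the error bounds in Eq.~\eqref{eq:scalar} conditionally on $Y'$:
\begin{align*}
\E\min(V_u,1)&\leq(1+K)\,a\,u^TM(A)u\leq(1+K)a\ell,\\
\E\min(V_v,1)&\geq a\,v^TM(A_0+avv^T)v\geq\frac{a\beta}{\kappa+s}.
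\end{align*}
The last step uses Eq.~\eqref{eq:sandwich} and $A_0+avv^T\preceq tI\preceq s\Sigma^{-1}$. Substituting into Eq.~\eqref{eq:trunc} proves Eq.~\eqref{eq:beta}.

\textbf{Construction.} Set $\St=P\Sigma_AP+D^{-1}Q\Sigma Q$. Since $D\geq\kappa$ and $\Sigma_A$ commutes with $P$,
\[
\frac{\Sigma}{2D}\preceq\frac{P\Sigma P+Q\Sigma Q}{D}\preceq\St\preceq\Sigma_A\preceq\Sigma .
\]
The first inequality is equivalent to $(P-Q)\Sigma(P-Q)\succeq0$. By Eq.~\eqref{eq:beta}, the eigenvalues of $\St$ on the range of $Q$ are at most $\ell_p$, so $W^\ast$ is aligned with $\St$. They are also at most $\ell_{p+1}$, because $\St\preceq\Sigma_A$. For $\cW_F$, Eq.~\eqref{eq:kkt} therefore gives the water-filling weights as before. Finally, $\kappa+s\leq1+Ks$, so $2D=O(1+s)$.
\end{proof}

\begin{proof}[Proof of (ii)]
We construct a coordinate that has large variance but can be partly predicted, nonlinearly, from the others. The optimal encoder will discard it and keep a coordinate of smaller variance.

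\textbf{The instance.} Put $\Delta=1+Cs^2/(1+2s)$ and $q=(1+2s)/(1+s)^2$. Since $1/q=1+s^2/(1+2s)>\Delta$, we can fix $\lambda$ with $q<\lambda<1/\Delta$. Let $G\sim\mathcal N(0,I_d)$, a standard exponential $\xi$, and $X_\star\sim\mathcal N(0,\lambda)$ be independent. Define
\[
\zeta=|G|^2/2+\xi,\qquad c_d=\sqrt{d/2+1},\qquad X_0=(\zeta-\E\zeta)/c_d,\qquad X=(X_0,G,X_\star).
\]
The density of $(\zeta,G)$ is proportional to $e^{-\zeta}\mathbf 1\{\zeta\geq|G|^2/2\}$, so $X$ is log-concave. Its covariance is $\diag(1,I_d,\lambda)$. Take $n=d+2$, $m=n-1$ and $\sigma^2=1/s$. The feasible matrices are $s(I-\theta\theta^T)$ with $|\theta|=1$. We let $d\to\infty$.

\textbf{Decoding errors.} Write $X+\sigma Z=(Y_0,Y_G,Y_\star)$ and $\gamma=s/(1+s)$. Given $Y_G$, the $G_i$ are independent $\mathcal N(g_i,1-\gamma)$ variables, where the $g_i$ are i.i.d.\ $\mathcal N(0,\gamma)$. Thus
\[
\Var(G_i^2/2\mid Y_G)=(1-\gamma)^2/2+(1-\gamma)g_i^2,
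\]
which has mean $(1-\gamma^2)/2=q/2$. It follows that $q_d:=\E\Var(X_0\mid Y_G)\to q$. The conditional third absolute central moments are $O(1+|g_i|^3)$. Realize all dimensions $d$ on one infinite sequence. By the strong law and Lyapunov's theorem, the centered conditional law of $X_0$ given $Y_G$ converges weakly to $\mathcal N(0,q)$, almost surely.

The error in estimating a coordinate $S_1$ of a random vector $S$ from $S+\sigma Z$ is lower semicontinuous under weak convergence of $S$. Indeed, it equals $\int(p_2-p_1^2/p_0)$, where $p_j(y)=\E[S_1^j\varphi_\sigma(y-S)]$ and $\varphi_\sigma$ is the noise density. The integrand is nonnegative and converges pointwise, so Fatou's lemma applies.

Let $f(x)=x/(1+sx)$. By independence and orthogonal symmetry in $G$,
\[
M:=M(sI)=\diag(e_0,\,e_1I_d,\,f(\lambda))
\]
for some numbers $e_0,e_1$. Semicontinuity given $Y_G$, followed by Fatou's lemma, gives $\liminf e_0\geq f(q)$. Revealing $\xi,G_2,\dots,G_d$ can only reduce $e_1$, and it leaves a noisy observation of $(G_1,G_1^2/(2c_d))$. This pair converges to $(G_1,0)$, so $\liminf e_1\geq f(1)$.

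\textbf{The discarded direction.} For $0\leq r\leq s$, Lemma~\ref{lem:mono} gives $M(sI-r\theta\theta^T)\succeq(M^{-1}-r\theta\theta^T)^{-1}$. By Eq.~\eqref{eq:immse} and the Sherman--Morrison formula, the information lost by discarding $\theta$ satisfies
\[
\MI(sI)-\MI(sI-s\theta\theta^T)\geq\frac12\int_0^s\frac{\theta^TM\theta}{1-r\,\theta^TM\theta}\,dr=-\frac12\log(1-s\,\theta^TM\theta).
\]
On the other hand, the Gaussian upper bound and Jensen's inequality show that discarding $X_0$ loses
\[
I(X;Y_0\mid Y_G,Y_\star)\leq\tfrac12\log(1+sq_d)=-\tfrac12\log(1-sf(q_d)).
\]
Every optimal $\theta$ therefore satisfies $\theta^TM\theta\leq f(q_d)\to f(q)$. Since $f(q)<f(\lambda)<f(1)$, its coordinate along $X_0$ satisfies $\theta_0^2\to1$, uniformly over the optimizers.

Let $u$ be the normalized projection of the last coordinate vector onto $\theta^\perp$. Then $\theta^T\Sigma\theta\to1$ and $u^T\Sigma u\to\lambda$. If $\theta^\perp$ were a top-$m$ eigenspace of some $\St$ with $\Sigma/\Delta\preceq\St\preceq\Sigma$, we would have
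\[
\theta^T\Sigma\theta/\Delta\leq\theta^T\St\theta\leq u^T\St u\leq u^T\Sigma u .
\]
For large $d$, this contradicts $\lambda<1/\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:skew}}

\begin{proof}
Let $P=W^TW$ with $W\in\cW_{\rm orth}$, and let $0\leq r\leq t=\sigma^{-2}\leq1$. All estimates below are uniform in $P$, with constants that depend on the law of $X$.

In the channel $rP$, the posterior has density proportional to
\[
x\mapsto\exp\big(\sqrt r\,Z^TWx+r(X^TPx-x^TPx/2)\big)
\]
with respect to the prior. Since the data are bounded, the $j$th derivative in $\sqrt r$ of the posterior covariance $\Gamma_r$ is $O((1+|Z|)^j)$. Taylor's theorem gives
\[
\Gamma_r=\Sigma+\sqrt r\,D_1+rD_2+O\big(r^{3/2}(1+|Z|)^3\big),\qquad D_1=\E\big[(Z^TWX')X'X'^T\mid Z\big].
\]
The posterior is invariant under $(\sqrt r,Z)\mapsto(-\sqrt r,-Z)$. Hence $D_2$ is even in $Z$, while $D_1$ is odd. In Eq.~\eqref{eq:ode} with $A=P$, the terms of order $r^{3/2}$ therefore have mean zero, and
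\[
\Phi_r=r\,\E[D_1PD_1]+O(r^2)=rT(P)+O(r^2),\qquad M_r=\Sigma+O(r).
\]
Integrating gives $\Sigma_{rP}^{-1}=\Sigma^{-1}+\frac{r^2}2\Sigma^{-1}T(P)\Sigma^{-1}+O(r^3)$. Consequently,
\begin{equation}\label{eq:expand}
\Sigma_{rP}=\Sigma-\tfrac{r^2}2T(P)+O(r^3),\qquad M(rP)=(\Sigma^{-1}+rP)^{-1}-\tfrac{r^2}2T(P)+O(r^3).
\end{equation}

(i) Corollary~\ref{cor:main}(i) and Theorem~\ref{thm:kappa}(b) give $\|P^\ast-P_m\|=O(t^2)$. By Eq.~\eqref{eq:expand}, the top-$m$ spectral projector of $\Sigma_{tP^\ast}$ is well defined for small $t$ and is also within $O(t^2)$ of $P_m$. It commutes with $P^\ast$, because $\Sigma_{tP^\ast}$ does. Commuting orthogonal projectors at distance less than one are equal, so this projector is $P^\ast$. Since $T$ is polynomial in $P$, we have $\Sigma_{tP^\ast}=\Sigma-\frac{t^2}2T(P_m)+O(t^3)$. The Davis--Kahan theorem gives the claim.

(ii) Substituting Eq.~\eqref{eq:expand} into Eq.~\eqref{eq:immse} yields
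\[
\MI(tP)=\tfrac12\log\det(I+t\Sigma P)-\tfrac{t^3}{12}\E(X^TPX')^3+O(t^4).
\]
In particular, $\MI(tP)=\frac t2\tr(\Sigma P)+O(t^2)$. Every limit point of $P^\ast$ thus maximizes $\tr(\Sigma P)$, so it projects onto a top-$m$ eigenspace. Any such projector $P_0$ maximizes the log-determinant for every $t$. The inequality $\MI(tP^\ast)\geq\MI(tP_0)$ therefore implies
\[
\E(X^TP^\ast X')^3\leq\E(X^TP_0X')^3+O(t).
\]
Letting $t\to0$ gives the claim.
\end{proof}

\end{document}
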